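\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scp}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ldim}{ldim}
\DeclareMathOperator{\lsize}{lsize}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Lem}[equation]{Lemma}
\newtheorem{Cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Rem}[equation]{Remark}
\newtheorem{Exm}[equation]{Example}

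\title[Lifting variables and monodromy]{Convex hulls of spectrahedra: lifting variables and monodromy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The convex hull of $t$ compact spectrahedra in $\R^n$ is the projection of a spectrahedron with $(t-1)(n+1)$ additional variables, and one more variable removes the compactness assumption. We show that this count is asymptotically optimal in the worst case as $n\to\infty$, uniformly in $t\geq 2$, even if matrices of arbitrary size are allowed. In every fixed dimension $n\geq 10$, the worst-case number of additional variables grows linearly with $t$. For projections of spectrahedra in $\R^8$, we also show that the matrix size of the construction is asymptotically optimal as the size of the input matrices grows.
\end{abstract}

\maketitle

\section{Introduction}

To optimize over a convex set $S\subset\R^n$ by semidefinite programming, one first needs a \emph{representation}
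\begin{equation}\label{eq:rep}
S=\{x\in\R^n : \exists\, y\in\R^k,\ A(x,y)\succeq 0\},
\end{equation}
where $A$ is an affine map to the space $\sym^d$ of real symmetric $d\times d$ matrices. Its cost is measured by the \emph{size} $d$ and by the number $k$ of \emph{lifting variables}. The sets that admit a representation with $k=0$ are the \emph{spectrahedra}. We allow them to have empty interior.

One of the basic rules for building representations produces the convex hull of a finite union. Let $S_j=\{x\in\R^n: A_j(1,x)\succeq0\}$, $j=1,\dots,t$, be non-empty spectrahedra, with $A_j$ linear. If they are compact, their convex hull is
\begin{equation}\label{eq:hull}
\Big\{\sum_{j} x_j \ :\ \sum_j\lambda_j=1,\quad \lambda_j\geq0,\quad A_j(\lambda_j,x_j)\succeq0\ \text{ for all } j\Big\},
\end{equation}
see Helton and Nie \cite[Theorem~2.2]{HN}. After eliminating $(\lambda_t,x_t)$, this formula has $(t-1)(n+1)$ lifting variables. The homogenization of Netzer and Sinn \cite{NeS}, as presented by Naldi and Sinn in \cite[Section~4.3 and Appendix~B]{NaS}, covers unbounded sets too. It adds the constraints $\left(\begin{smallmatrix}\lambda_j&x_{j,l}\\ x_{j,l}&r\end{smallmatrix}\right)\succeq0$, and a single new variable $r$ can serve all of them. The same formulas apply if the $S_j$ are only projections of spectrahedra. From representations of size $d$ they produce one of size $t(d+1)$ in the compact case and of size $t(d+2n)$ in general.

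There are good reasons to expect that far fewer variables would do if one is willing to pay with larger matrices. The convex hull of any finite number of polytopes needs no lifting variable at all. Also, by Carath\'eodory's theorem, no point of the convex hull needs more than $n+1$ of the $t$ summands in \eqref{eq:hull}, which suggests a bound that depends on $n$ alone. We show that no such bound exists for $n\geq10$, and that not even the leading constant in $(t-1)(n+1)$ can be improved.

\subsection{Main results}
Let $h(n,t)$ be the least $k$ such that the convex hull of any $t$ non-empty compact spectrahedra in $\R^n$ has a representation with at most $k$ lifting variables, \emph{of any size}. By \eqref{eq:hull}, $h(n,t)\leq(t-1)(n+1)$. Our main result is Theorem~\ref{thm:main}. It states that for every $\eps>0$ there is an $n_0$ such that
\[
h(n,t)\geq(1-\eps)(t-1)(n+1)\qquad\text{for all } n\geq n_0 \text{ and all } t\geq2 .
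\]
The proof gives no value for $n_0$. We complement it with two explicit bounds, Theorems~\ref{thm:fixed} and~\ref{thm:few}:
\begin{align*}
h(n,t)&\geq t\left\lfloor\frac{n-4}{6}\right\rfloor-n &&\text{for } n\geq10,\\
h(n,t)&\geq (t-1)(n+1-2t)&&\text{for } n\geq 2t.
\end{align*}
For instance, $t-10\leq h(10,t)\leq 11(t-1)$, and $n-3\leq h(n,2)\leq n+1$.

In Section~\ref{sec:lifts}, we translate the problem into one about lifts of cones and collect the tools we need. The heart of the paper is Section~\ref{sec:mono}. There we construct a one-parameter family of affine copies, in $\R^8$, of a single three-dimensional body that has a representation of size $6$. The convex hull of any $t$ members needs size at least $t$ and at least $t-8$ lifting variables (Theorem~\ref{thm:core} and Corollary~\ref{cor:eight}). The reason is that every member forces certain algebraic functions attached to the lift to branch at two points, and these points are different for different members.

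The bounds on $h(n,t)$ are proved in Section~\ref{sec:opt}. We also show there that, for large $d$ and every $t$, the convex hull of $t$ compact sets in $\R^8$ with representations of size at most $d$ may require size $(1-\eps)td$ (Theorem~\ref{thm:size}). Finally, Example~\ref{exm:cone} shows that the two variables which \cite[Appendix~B]{NaS} spends on a conic hull cannot be reduced to one.

\subsection{Previous work}
For polytopes, \eqref{eq:hull} is the formulation of Balas \cite{Ba}. The closest predecessor of our results is due to Conforti, Di Summa and Faenza \cite{CDF}. For odd $n$, they construct two polytopes in $\R^n$ such that every linear formulation of their convex hull \emph{with polynomially many inequalities} has $\Omega(n)$ additional variables. A restriction on the number of inequalities is unavoidable in that setting. Our bounds need no restriction on the size, have the sharp leading constant, and cover any number of sets.

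Rigid convexity \cite{HV} and the fact that faces of spectrahedra are exposed \cite{RG} can show that at least one lifting variable is needed. Most other lower bounds concern the size of the matrices \cite{GPT,FS} or of their diagonal blocks \cite{Av}, and do not constrain $k$. For convex hulls in fixed dimension, a generic $t$-gon needs size at least $(2t)^{1/4}$ \cite{GRT}. We know of no earlier lower bound on $h(n,t)$ that is unbounded in $t$ for fixed $n$.

Scheiderer \cite{Sch} found the first convex semialgebraic sets without any representation. Bodirsky, Kummer and Thom \cite{BKT} obtained further examples from polynomials that are not sums of squares even when fractional exponents are allowed. We use the Motzkin polynomial, which \emph{is} such a sum of squares, and we exploit that the fractional exponents cannot be avoided. The arguments on exponents go back to Reznick \cite{Re78,Re89}. Bounding a rank by means of independent radicals is a familiar idea in complexity theory, see for instance \cite{LW}. Equivariant lifts are studied in \cite{GPT,FSP}. We obtain them by a toric degeneration, combined with a rescaling in the spirit of Bri\"et, Dadush and Pokutta \cite{BDP}. This step is only a tool for us, but we prove it in full.

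\section{Lifts of cones}\label{sec:lifts}
We first pass from convex sets to cones and then bring lifts of cones with a torus symmetry into a normal form. All cones are convex and lie in finite-dimensional real vector spaces. We write $\sym^d_+$ for the cone of positive semidefinite matrices, $\scp{X,Y}=\tr(XY^T)$, and $W_+=W\cap\sym^d_+$ for a linear subspace $W\subset\sym^d$.

\subsection{Size and dimension}
\begin{Def}
A \emph{lift} of a cone $K\subset V$ consists of a linear subspace $W\subset\sym^d$ and a linear map $\varphi\colon W\to V$ with $\varphi(W_+)=K$. Its \emph{size} is $d$ and its \emph{dimension} is $\dim W$. We denote the least size and the least dimension of a lift of $K$ by $\lsize(K)$ and $\ldim(K)$. A lift is \emph{minimal} if no lift of dimension at most $\dim W$ has smaller size.
\end{Def}

Every lift can be replaced by a minimal one without increasing its size or its dimension. Neither $\lsize$ nor $\ldim$ increases when we pass to a linear image of $K$. Taking block sums shows that both are subadditive under Minkowski sums.

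\begin{Lem}\label{lem:homog}
If a non-empty compact set $S\subset\R^n$ has a representation of size $d$ with $k$ lifting variables, then $\cone(\{1\}\times S)$ has a lift of size $d+1$ and dimension at most $n+1+k$.
\end{Lem}
\begin{proof}
Let $\widehat A(x_0,x,y)$ be the block sum of the $1\times1$ matrix $(x_0)$ and the homogenization of the map $A$ in \eqref{eq:rep}. If $\widehat A(0,x,y)\succeq0$, then $x$ is a recession direction of $S$, so $x=0$. In particular, $\widehat A(x_0,x,y)\mapsto(x_0,x)$ is a well-defined linear map on the image $W$ of $\widehat A$. It maps $W_+$ onto $\cone(\{1\}\times S)$.
\end{proof}

The next lemma is a facial reduction on both the primal and the dual side. Its second half rests on the form of the tangent cones of $\sym^d_+$, cf.~\cite[Section~4.2]{NaS}.

\begin{Lem}\label{lem:minimal}
Let $(W,\varphi)$ be a minimal lift of a closed pointed cone $K\neq\{0\}$. Then $W$ contains a positive definite matrix and $W_+\cap\ker\varphi=\{0\}$.
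\end{Lem}
\begin{proof}
If $W$ contained no positive definite matrix, the matrices in $\lspan(W_+)$ would have a non-zero common kernel. Deleting it would give a lift of smaller size. So there is a positive definite $X_0\in W$.

Suppose that $0\neq N\in W_+\cap\ker\varphi$. For $X\in W$, let $\rho(X)$ be the restriction of the quadratic form $X$ to $\ker N$. If $\rho(X)\succ0$, then $X+cN\succeq0$ for large $c$, so $\varphi(X)\in K$. Applying this to $X+\eps X_0$ and using that $K$ is closed, we see that $\rho(X)\succeq0$ already implies $\varphi(X)\in K$. As $K$ is pointed, $\rho(X)=0$ implies $\varphi(X)=0$. So $\varphi$ factors through $\rho(W)$, which is a lift of smaller size. This contradicts minimality.
\end{proof}

If $W$ contains a positive definite matrix, then $\varphi(W)=\lspan(K)$, and every point in the relative interior of $K$ has a positive definite preimage \cite[Theorem~6.6]{Ro}. Moreover, by conic duality \cite[Corollary~16.4.2]{Ro}, for every linear form $\ell$ that is nonnegative on $K$ there is a matrix $B\succeq0$ with
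\begin{equation}\label{eq:dual}
\ell(\varphi(X))=\scp{B,X}\qquad\text{for all }X\in W.
\end{equation}

\subsection{From cones to spectrahedra}
Our examples will be sums of cones that are not spectrahedra. We turn them into spectrahedra by letting all summands store their lifting variables in the same extra coordinates.

\begin{Lem}\label{lem:embed}
Let $K_1,\dots,K_t\subset V$ be non-zero closed cones that have lifts, and let $\sigma$ be a linear form that is positive on every $K_j\setminus\{0\}$. If $n+1\geq\dim V+\ldim(K_j)-\dim K_j$ for all $j$, then
\[
h(n,t)\geq\ldim(K_1+\dots+K_t)-n-1 .
\]
\end{Lem}
\begin{proof}
Let $V'$ be a vector space of dimension $n+1-\dim V$ and let $(W_j,\varphi_j)$ be a minimal lift of $K_j$ of dimension $\ldim(K_j)$. The kernel of $\varphi_j$ has dimension $\ldim(K_j)-\dim K_j\leq\dim V'$. So there is a linear map $\psi_j\colon W_j\to V'$ such that $(\varphi_j,\psi_j)$ is injective. Let $K_j'\subset V\oplus V'$ be the image of $(W_j)_+$ under this map. It is a spectrahedron, because each linear equation can be written as two $1\times1$ blocks.

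Extend $\sigma$ by zero on $V'$. By Lemma~\ref{lem:minimal}, it is positive on $K'_j\setminus\{0\}$. So $S_j=K_j'\cap\{\sigma=1\}$ is a non-empty compact spectrahedron in the $n$-dimensional affine space $\{\sigma=1\}$. The cone over the convex hull of the $S_j$ is $K_1'+\dots+K_t'$, and it projects onto $K_1+\dots+K_t$. Lemma~\ref{lem:homog} now gives $\ldim(K_1+\dots+K_t)\leq n+1+h(n,t)$.
\end{proof}

\subsection{Torus actions}
Let $T$ be a finite product of copies of the multiplicative group $\R_{>0}$, and write $s^\alpha=\prod_l s_l^{\alpha_l}$ for $s\in T$. Suppose that $T$ acts on $V$ diagonally with integer weights, that is, $s$ multiplies each coordinate by a monomial $s^\omega$ with $\omega$ integral. We call a lift $(W,\varphi)$ \emph{equivariant} if there are rational exponent vectors $\alpha^{(1)},\dots,\alpha^{(d)}$ such that $\Lambda(s)=\diag(s^{\alpha^{(1)}},\dots,s^{\alpha^{(d)}})$ satisfies
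\[
\Lambda(s)X\Lambda(s)\in W\quad\text{and}\quad\varphi(\Lambda(s)X\Lambda(s))=s\cdot\varphi(X)\qquad(s\in T,\ X\in W).
\]

\begin{Prop}\label{prop:equi}
Let $K\neq\{0\}$ be a closed pointed $T$-invariant cone. For every minimal lift of $K$ there is an equivariant minimal lift of the same size and the same dimension.
\end{Prop}

We use the standard consequences of Puiseux expansion for semialgebraic functions of one variable $\tau>0$. As $\tau\to0$, a bounded one converges, and a positive one is asymptotic to $c\tau^b$ with $c>0$ and $b\in\Q$.

\begin{proof}
We treat the factors of $T$ one at a time. Let $(W,\varphi)$ be a minimal lift of size $d$ that is equivariant, with matrices $\Lambda'(s')$, for the product $T'$ of the factors treated so far. Initially $T'$ is trivial. Denote the action of the next factor by $g_\tau$, $\tau>0$.

\emph{Step 1: a curve of centers.} Fix a point $x^\circ$ in the relative interior of $K$. By Lemma~\ref{lem:minimal}, the fiber of $W_+$ over $g_\tau x^\circ$ is compact and contains a positive definite matrix. Let $X(\tau)\succ0$ be the unique maximizer of the determinant on this fiber. It is a semialgebraic function of $\tau$. The optimality condition says that $\scp{X(\tau)^{-1},Y}=d$ for all $Y$ in the fiber, which implies $Y\preceq dX(\tau)$.

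More generally, for every $x\in K$ there is a constant $c_x$, independent of $\tau$, such that
\begin{equation}\label{eq:dom}
Y\in W_+,\ \ \varphi(Y)=g_\tau x\quad\Longrightarrow\quad Y\preceq c_xX(\tau).
\end{equation}
To see this, choose $c>0$ with $cx^\circ-x\in K$ and a preimage $Y'\in W_+$ of $g_\tau(cx^\circ-x)$. Then $(Y+Y')/c$ lies in the fiber over $g_\tau x^\circ$, so $c_x=cd$ works. Taking $x=g_2x^\circ$ and $x=s'\cdot x^\circ$ in \eqref{eq:dom}, we find constants $c$ and $c_{s'}$ with
\begin{equation}\label{eq:slow}
X(2\tau)\preceq cX(\tau),\qquad \Lambda'(s')X(\tau)\Lambda'(s')\preceq c_{s'}X(\tau)\qquad\text{for all }\tau>0.
\end{equation}

\emph{Step 2: rescaling.} For $0\neq v\in\R^d$, define $\beta(v)\in\Q$ by requiring that $v^TX(\tau)v$ be asymptotic to a positive multiple of $\tau^{2\beta(v)}$ as $\tau\to0$. By the triangle inequality, the sets $U_b=\{v:\beta(v)\geq b\}\cup\{0\}$ form a chain of subspaces. By \eqref{eq:slow}, they are invariant under all $\Lambda'(s')$. So there is a basis of common eigenvectors of the $\Lambda'(s')$ such that each $U_b$ is spanned by basis vectors. After a congruence, we may assume that it is the standard basis $e_1,\dots,e_d$. The matrices $\Lambda'(s')$ remain diagonal.

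Put $E(\tau)=\diag(\tau^{\beta(e_1)},\dots,\tau^{\beta(e_d)})$. The positive definite matrices $E(\tau)^{-1}X(\tau)E(\tau)^{-1}$ have bounded diagonal as $\tau\to0$, so they converge to some $H\succeq0$. We claim that $H\succ0$. From \eqref{eq:slow} we get $E(2)HE(2)\preceq cH$, so $\ker H$ is invariant under $E(2)$. If it were non-zero, it would contain an eigenvector $v$ of $E(2)$. Such a $v$ is a combination of basis vectors with a common value $\beta(e_j)=b$, and $\tau^{-2b}v^TX(\tau)v\to v^THv=0$. Hence $\beta(v)>b$. This is impossible, since $U_{\beta(v)}$ is spanned by basis vectors $e_j$ with $\beta(e_j)\geq\beta(v)$.

\emph{Step 3: the limit.} Let $\Gamma\subset\sym^d\oplus V$ be the graph of $\varphi$. Put
\[
\gamma_\tau(Y,x)=(E(\tau)YE(\tau),\,g_\tau x),\qquad \Gamma_\tau=\gamma_\tau^{-1}(\Gamma).
\]
The $\Gamma_\tau$ form a semialgebraic curve in a Grassmannian, so they converge to a subspace $\Gamma_0$ of dimension $\dim W$ as $\tau\to0$. The limit is invariant under $T'$, because every $\Gamma_\tau$ is. It is invariant under every $\gamma_\theta$, because $\gamma_\theta(\Gamma_\tau)=\Gamma_{\tau/\theta}$. It also contains $(H,x^\circ)$. We show that
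\begin{equation}\label{eq:limit}
K=\{x\in V: (Y,x)\in\Gamma_0\text{ for some }Y\succeq0\}.
\end{equation}

Given $x\in K$, choose preimages $Y_\tau\in W_+$ of $g_\tau x$. By \eqref{eq:dom}, the matrices $E(\tau)^{-1}Y_\tau E(\tau)^{-1}$ stay bounded as $\tau\to0$. Any limit point $Y$ satisfies $Y\succeq0$ and $(Y,x)\in\Gamma_0$.

Conversely, a pair $(Y,x)\in\Gamma_0$ with $Y\succ0$ is a limit of pairs $(Y_\tau,x_\tau)\in\Gamma_\tau$ with $Y_\tau\succ0$. Then $g_\tau x_\tau\in K$, hence $x_\tau\in K$, and hence $x\in K$. If only $Y\succeq0$, we add $\eps(H,x^\circ)$ and let $\eps\to0$. This proves \eqref{eq:limit}.

Since $K$ is pointed, \eqref{eq:limit} shows that $(0,x)\in\Gamma_0$ only for $x=0$. So $\Gamma_0$ is the graph of a lift of $K$. This lift is equivariant with the matrices $\Lambda'(s')E(\tau)$. It has the same size and dimension as before and is therefore minimal.
\end{proof}

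An equivariant lift turns inequalities along $T$-orbits into sums of squares with fractional exponents. Write $\Lambda(s)=\sum_\alpha s^\alpha\Pi_\alpha$, where $\alpha$ runs over the distinct exponents and the $\Pi_\alpha$ are coordinate projections. For $B,Z\succeq0$, put $C_\alpha=B^{1/2}\Pi_\alpha Z^{1/2}$. Then
\begin{equation}\label{eq:sos}
f(s):=\scp{B,\Lambda(s)Z\Lambda(s)}=\Big\|\sum_\alpha s^\alpha C_\alpha\Big\|^2=\sum_{\alpha,\beta}\scp{C_\alpha,C_\beta}\,s^{\alpha+\beta}.
\end{equation}
The usual restriction by the Newton polytope \cite{Re78} applies.

\begin{Lem}\label{lem:newton}
If $C_\alpha\neq0$, then $2\alpha$ lies in the convex hull of the exponents of $f$.
\end{Lem}
\begin{proof}
It suffices to consider a vertex $\alpha$ of $\conv\{\beta: C_\beta\neq0\}$. For such a vertex, the coefficient of $s^{2\alpha}$ in \eqref{eq:sos} is $\|C_\alpha\|^2>0$.
\end{proof}

\section{A lower bound from monodromy}\label{sec:mono}
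We now construct cones in $\R^9$ whose lifts cannot be shared. Each of them has a lift of size and dimension $6$, but in a sum of $m$ of them both parameters must exceed $m$.

\subsection{A family of geometric mean cones}
The building block is
\[
G=\{x\in\R^4: x_1,x_2,x_3,x_4\geq0,\ \ x_4^3\leq x_1x_2x_3\}.
\]
It has a lift of size $6$ and dimension $6$, given by
\begin{equation}\label{eq:G}
\begin{pmatrix}x_1&v\\ v&x_2\end{pmatrix}\oplus\begin{pmatrix}x_3&w\\ w&x_4\end{pmatrix}\oplus\begin{pmatrix}v&x_4\\ x_4&w\end{pmatrix}\succeq0 .
\end{equation}
Indeed, \eqref{eq:G} implies $x_4^4\leq v^2w^2\leq x_1x_2x_3x_4$, and for $x\in G$ one can take $v=\sqrt{x_1x_2}$ and $w=\sqrt{x_3x_4}$.

Let $V$ be the $9$-dimensional space of quadruples $p=(p_1,p_2,p_3,p_4)$ of real polynomials in a variable $u$ with
\[
p_1,p_2\in\lspan\{1,u\},\qquad p_3\in\lspan\{1,u^2,u^4\},\qquad p_4\in\lspan\{1,u^2\}.
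\]
For $0<a\leq1$, we embed $\R^4$ into $V$ by
\[
\iota_a(x)=\big(x_1(u-a),\ x_2(u+a),\ x_3(u^2-a^2)^2,\ x_4(u^2-a^2)\big).
\]
Let $\sigma(p)$ be the sum of the coefficients of $u,u,u^4,u^2$ in $p_1,p_2,p_3,p_4$, respectively. Then $\sigma(\iota_a(x))=x_1+x_2+x_3+x_4$. So the sets $S_a=\iota_a(G)\cap\{\sigma=1\}$ are affine copies of one three-dimensional convex body inside the hyperplane $\{\sigma=1\}\cong\R^8$. For a non-empty compact set $J\subset(0,1]$, put
\[
S_J=\conv\bigcup_{a\in J}S_a,\qquad K_J=\cone(S_J).
\]
The set $S_J$ is compact, so $K_J$ is closed and pointed. We have $K_{J\cup J'}=K_J+K_{J'}$ and $\dim K_J\geq4$. If $|J|\geq3$, then $K_J$ spans $V$.

\begin{Thm}\label{thm:core}
If $J$ contains $m\geq1$ distinct points, then every lift of $K_J$ has size at least $m+1$ and dimension at least $m+1$.
\end{Thm}

We will use two features of the construction. First, $T=\R_{>0}^2$ acts on $V$ by
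\[
s\cdot p=(s_1p_1,\ s_2p_2,\ s_1^2s_2^2p_3,\ s_1s_2p_4).
\]
This action preserves each cone $\iota_a(G)$, and hence $K_J$. Second, for every $q>1$ the linear form
\[
\ell_q(p)=p_1(q)+p_2(q)+p_3(q)-3p_4(q)
\]
is nonnegative on $K_J$. This is the inequality of arithmetic and geometric means, since evaluation at $q$ maps $\iota_a(G)$ to $G$.

The hyperplane $\{\ell_q=0\}$ touches all of the cones $\iota_a(G)$ at once. More precisely, put
\[
z_a=\iota_a(1,1,1,1),\qquad \eta_a(q)=\Big(\frac1{q-a},\frac1{q+a}\Big)\in T .
\]
With division taken coordinatewise, we have
\begin{equation}\label{eq:slack}
\ell_q(s\cdot z_a)=M\big(s/\eta_a(q)\big),\qquad\text{where}\quad M(s)=s_1+s_2+s_1^2s_2^2-3s_1s_2 .
\end{equation}
This vanishes at $s=\eta_a(q)$. Note that $x^4y^4M(x^{-2},y^{-2})$ is the Motzkin polynomial.

\subsection{Twists}
A \emph{generalized polynomial} is a finite sum $F(s)=\sum_\gamma F_\gamma s^\gamma$ with exponents $\gamma\in\Q^2$ and real matrices $F_\gamma$ as coefficients. Its \emph{twist} by $\nu\in\Z^2$ is
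\[
F^\nu(s)=\sum_\gamma\exp\big(2\pi\mathrm{i}\scp{\nu,\gamma}\big)F_\gamma s^\gamma .
\]
Twisting is compatible with products. Theorem~\ref{thm:core} comes from the conflict between the next two lemmas. The first says that complementary slackness for $M$ never survives all twists. The second says that it must survive them for some member of the family if there are too many members.

\begin{Lem}\label{lem:motzkin}
Let $\Lambda(s)$ be a diagonal matrix of monomials with exponents in $\Q^2$. Let $B,Z\succeq0$ and $\eta\in T$ satisfy $\scp{B,\Lambda(s)Z\Lambda(s)}=M(s/\eta)$ for all $s\in T$. Then $B\Lambda(\eta)Z=0$, but $B\Lambda^\nu(\eta)Z\neq0$ for some $\nu\in\Z^2$.
\end{Lem}
\begin{proof}
Since $M(1,1)=0$, equation \eqref{eq:sos} gives $B^{1/2}\Lambda(\eta)Z^{1/2}=0$ and hence the first claim.

By Lemma~\ref{lem:newton}, all $\alpha$ with $C_\alpha\neq0$ lie in $\frac12\Delta$, where $\Delta$ is the triangle with vertices $(1,0)$, $(0,1)$, $(2,2)$. We check that distinct points of $\frac12\Delta$ are incongruent modulo $\Z^2$. Each of the three linear forms
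\[
\gamma_1+\gamma_2,\qquad\gamma_1-2\gamma_2,\qquad\gamma_2-2\gamma_1
\]
maps $\Delta$ onto an interval of length $3$. So if $\gamma\in\Z^2$ is a difference of two points of $\frac12\Delta$, their three values at $\gamma$ lie in $\{-1,0,1\}$. These values are congruent modulo $3$, hence equal, and they add up to zero. Therefore $\gamma=0$.

Now suppose that $B\Lambda^\nu(\eta)Z=0$ for all $\nu$. Multiplying by the pseudoinverses of $B^{1/2}$ and $Z^{1/2}$, we get
\[
\sum_\alpha\exp\big(2\pi\mathrm{i}\scp{\nu,\alpha}\big)\,\eta^\alpha C_\alpha=0\qquad\text{for all }\nu\in\Z^2 .
\]
The non-zero terms belong to pairwise distinct characters of $\Z^2$, which are linearly independent. So all $C_\alpha$ vanish, contradicting $M\neq0$.
\end{proof}

\begin{Lem}\label{lem:mono}
Let $a_1,\dots,a_m\in(0,1]$ be distinct, and let $F_1,\dots,F_m$ be generalized polynomials whose coefficients have $D$ columns, where $1\leq D\leq m$. Then there are an index $j$ and a number $q>1$ such that for all $v\in\R^D$
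\[
F_l(\eta_{a_l}(q))\,v=0\ \text{ for all } l\quad\Longrightarrow\quad F_j^\nu(\eta_{a_j}(q))\,v=0\ \text{ for all }\nu\in\Z^2 .
\]
\end{Lem}
\begin{proof}
Let $R_j(q)$ be the matrix obtained by stacking the blocks $F_l(\eta_{a_l}(q))$, $l\leq j$, on top of each other. Let $r_j$ be its largest rank for $q>1$, and put $r_0=0$. If $r_m=D$, choose $q$ where this rank is attained. Then only $v=0$ satisfies the hypothesis and any $j$ will do.

Otherwise $0=r_0\leq\dots\leq r_m<m$, so $r_{j-1}=r_j=:r$ for some $j$. All minors of $R_j$ of order $r+1$ vanish identically on $(1,\infty)$. Choose $q>1$ such that $R_{j-1}(q)$ has rank $r$.

The entries of the $l$-th block are linear combinations of functions $(q-a_l)^{-\gamma_1}(q+a_l)^{-\gamma_2}$. They continue analytically along every path in $\CC$ that avoids the $2m$ distinct points $\pm a_1,\dots,\pm a_m$. Given $\nu\in\Z^2$, take a loop based at $q$ with winding number $-\nu_1$ around $a_j$, winding number $-\nu_2$ around $-a_j$, and winding number zero around the other points. Continuation along this loop leaves $R_{j-1}(q)$ unchanged and replaces the $j$-th block by $F_j^\nu(\eta_{a_j}(q))$. The minors of order $r+1$ remain zero. Hence the rows of $F_j^\nu(\eta_{a_j}(q))$ lie in the complex row span of $R_{j-1}(q)$, which proves the claim.
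\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
By Proposition~\ref{prop:equi}, it suffices to consider an equivariant minimal lift $(W,\varphi)$, say of size $d$ and with matrices $\Lambda(s)$. Let $a_1,\dots,a_m\in J$ be distinct and write $\eta_l=\eta_{a_l}$. Choose preimages $Z_l\in W_+$ of the points $z_{a_l}$. For each $q>1$, choose $B_q\succeq0$ representing $\ell_q$ as in \eqref{eq:dual}. Equivariance and \eqref{eq:slack} give
\[
\scp{B_q,\Lambda(s)Z_l\Lambda(s)}=\ell_q(s\cdot z_{a_l})=M\big(s/\eta_l(q)\big).
\]
So Lemma~\ref{lem:motzkin} shows that, for all $l$ and all $q>1$,
\begin{align}
B_q\Lambda(\eta_l(q))Z_l&=0,\label{eq:zero}\\
B_q\Lambda^\nu(\eta_l(q))Z_l&\neq0\quad\text{for some }\nu\in\Z^2.\label{eq:nonzero}
\end{align}

Suppose first that $d\leq m$. Apply Lemma~\ref{lem:mono} to $F_l(s)=Z_l\Lambda(s)$ to obtain $j$ and $q$. By the transpose of \eqref{eq:zero}, every column $v$ of $B_q$ satisfies the hypothesis of the implication. So $Z_j\Lambda^\nu(\eta_j(q))B_q=0$ for all $\nu$. After transposing, this contradicts \eqref{eq:nonzero}.

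Suppose now that $\dim W\leq m$. The generalized polynomials $F_l(s)=\Lambda(s)Z_l\Lambda(s)$ take values in $W$, so their coefficients lie in $W$. Fix a basis and write elements of $W$ as row vectors, so that column vectors are linear forms on $W$. Lemma~\ref{lem:mono} again provides $j$ and $q$. By \eqref{eq:zero}, each entry of the map $X\mapsto B_qX$ is a linear form on $W$ that vanishes at $F_l(\eta_l(q))$ for all $l$. Therefore
\[
0=B_qF_j^\nu(\eta_j(q))=B_q\Lambda^\nu(\eta_j(q))\,Z_j\,\Lambda^\nu(\eta_j(q))\qquad\text{for all }\nu\in\Z^2 .
\]
The last factor is invertible, so this contradicts \eqref{eq:nonzero} as well.
\end{proof}

Combining the theorem with Lemma~\ref{lem:homog}, we obtain its affine version.

\begin{Cor}\label{cor:eight}
Every representation of the convex hull of $t$ distinct sets $S_a\subset\R^8$ has size at least $t$ and at least $t-8$ lifting variables. The compact convex semialgebraic set $S_{[1/2,1]}$ has no representation at all. \qed
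\end{Cor}

In particular, the finite union in \cite[Appendix~B]{NaS} cannot be replaced by a compact one-parameter family, even if all of its members are affine copies of one representable body.

\section{Optimality of the convex hull construction}\label{sec:opt}
We return to the function $h(n,t)$. We treat fixed $n$ first, then the leading constant for arbitrary $t$, and finally fixed $t$.

\subsection{Fixed dimension}
For finite $J$, Theorem~\ref{thm:core}, the lift \eqref{eq:G} and subadditivity give
\begin{equation}\label{eq:sandwich}
|J|+1\leq\ldim(K_J)\leq6|J|,\qquad |J|+1\leq\lsize(K_J)\leq6|J| .
\end{equation}

\begin{Thm}\label{thm:fixed}
For all $n\geq10$ and $t\geq2$, we have $h(n,t)\geq t\lfloor(n-4)/6\rfloor-n$.
\end{Thm}
\begin{proof}
Put $m=\lfloor(n-4)/6\rfloor$ and choose disjoint sets $J_1,\dots,J_t\subset(0,1]$ with $m$ elements each. Then
\[
\dim V+\ldim(K_{J_j})-\dim K_{J_j}\leq9+6m-4\leq n+1 .
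\]
By \eqref{eq:sandwich}, every lift of $K_{J_1}+\dots+K_{J_t}$ has dimension at least $tm+1$. The claim follows from Lemma~\ref{lem:embed}.
\end{proof}

\subsection{The leading constant}
The factor $6$ in Theorem~\ref{thm:fixed} is the gap between the two sides of \eqref{eq:sandwich}. It can be removed without knowing where in that range the truth lies.

\begin{Thm}\label{thm:main}
For every $\eps>0$ there is an $n_0$ such that, for all $n\geq n_0$ and all $t\geq2$,
\[
(1-\eps)(t-1)(n+1)\leq h(n,t)\leq(t-1)(n+1).
\]
\end{Thm}

\begin{Thm}\label{thm:size}
For every $\eps>0$ there is a $d_0$ with the following property. For all $d\geq d_0$ and $t\geq2$ there are $t$ compact convex sets in $\R^8$, each with a representation of size at most $d$, such that every representation of their convex hull has size at least $(1-\eps)td$.
\end{Thm}

The idea behind both statements is to form the summands from large groups of the cones $\iota_a(G)$ and to lift each group optimally. Almost all savings that are possible in the sum are then already used up in the summands.

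\begin{Lem}\label{lem:fekete}
Let $\mu$ stand for $\ldim$ or for $\lsize$, and let $0<\delta<1$. There is a $D_0$ such that for all integers $D\geq D_0$ and $t\geq1$ there are finite sets $J_1,\dots,J_t\subset(0,1]$, each with at least three elements, that satisfy
\[
\mu(K_{J_j})\leq D\ \text{ for all } j,\qquad\mu(K_{J_1}+\dots+K_{J_t})\geq(1-\delta)\,tD .
\]
\end{Lem}
\begin{proof}
Let $\mu_m$ be the maximum of $\mu(K_J)$ over all $J$ with $m$ elements. It exists by \eqref{eq:sandwich}, and $\mu_{m+m'}\leq\mu_m+\mu_{m'}$. By Fekete's lemma, $\mu_m/m$ converges to $c=\inf_m\mu_m/m$, and \eqref{eq:sandwich} shows that $c\geq1$.

Put $m=\lceil(1-\delta)D/c\rceil$. Then $\mu_m/D\to1-\delta$ as $D\to\infty$. So $m\geq3$ and $\mu_m\leq D$ for all $D$ beyond a threshold $D_0$ that does not involve $t$. Now choose $J$ with $tm$ elements and $\mu(K_J)=\mu_{tm}$. Since $c$ is the infimum, $\mu(K_J)\geq c\,tm\geq(1-\delta)tD$. It remains to split $J$ into $t$ sets with $m$ elements each.
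\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is \eqref{eq:hull}. For the lower bound, assume $\eps<1$ and apply Lemma~\ref{lem:fekete} with $\mu=\ldim$, $\delta=\eps/4$ and $D=n-4$. Choose $n_0\geq D_0+4$ so large that $(1-\eps/4)(n-4)\geq(1-\eps/2)(n+1)$ for $n\geq n_0$. Since $9+D-4=n+1$, Lemma~\ref{lem:embed} applies to the cones $K_{J_j}$ and gives
\[
h(n,t)\geq\Big(1-\frac\eps2\Big)t(n+1)-(n+1)=\Big(t-1-\frac{\eps t}2\Big)(n+1).
\]
This implies the claim because $t/2\leq t-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Assume $\eps<1$ and apply Lemma~\ref{lem:fekete} with $\mu=\lsize$, $\delta=\eps/2$ and $D=d$. Each $K_{J_j}$ spans $V$, so the map $\varphi$ in a lift of $K_{J_j}$ is surjective. A right inverse of $\varphi$ and a basis of its kernel turn a lift of size at most $d$ into a representation of $S_{J_j}$ of the same size. By Lemma~\ref{lem:homog}, every representation of the convex hull of $S_{J_1},\dots,S_{J_t}$ has size at least $(1-\eps/2)td-1$. This is at least $(1-\eps)td$ once $d\geq1/\eps$.
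\end{proof}

\subsection{Few spectrahedra}
For fixed $t$, a simpler example determines $h(n,t)$ up to an additive constant. For $r\geq1$, consider the power cone
\[
P_r=\{(\lambda,x,y)\in\R^3:\lambda\geq0,\ y\geq0,\ x^{2^r}\leq\lambda^{2^r-1}y\}.
\]
The lower bound in the next proposition is Reznick's argument on mediated sets \cite{Re89}, applied to an equivariant lift. The same doubling underlies Sturm's error bounds for linear matrix inequalities \cite{St}.

\begin{Prop}\label{prop:power}
We have $\ldim(P_r)=r+2$.
\end{Prop}
\begin{proof}
The constraints $\left(\begin{smallmatrix}\lambda&w_{l-1}\\ w_{l-1}&w_l\end{smallmatrix}\right)\succeq0$ for $l=1,\dots,r$, with $w_0=x$ and $w_r=y$, give a lift of dimension $r+2$.

For the lower bound, let $s\in\R_{>0}$ act by $(\lambda,x,y)\mapsto(\lambda,sx,s^{2^r}y)$. By Proposition~\ref{prop:equi}, it suffices to consider an equivariant minimal lift $(W,\varphi)$. Let $Z\in W_+$ be a preimage of $(1,1,1)$. The form $(2^r-1)\lambda-2^rx+y$ is nonnegative on $P_r$, so it is represented by some $B\succeq0$. Equation \eqref{eq:sos} reads
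\[
(2^r-1)-2^rs+s^{2^r}=\sum_{\alpha,\beta}\scp{C_\alpha,C_\beta}s^{\alpha+\beta}.
\]
Let $\Omega$ be the set of sums $\alpha+\beta$ with $\scp{C_\alpha,C_\beta}\neq0$, and let $\Omega^-$ be the set of those with $\scp{C_\alpha,C_\beta}<0$. If $\scp{C_\alpha,C_\beta}=\tr(B\Pi_\alpha Z\Pi_\beta)$ is non-zero, then so is the coefficient of $s^{\alpha+\beta}$ in $\Lambda(s)Z\Lambda(s)$. These coefficients lie in $W$ and have disjoint supports. Hence $\dim W\geq|\Omega|$.

Comparing coefficients shows that $0,2^r\in\Omega$ and $1\in\Omega^-$. Let $\omega\in\Omega^-$, say $\omega=\alpha+\beta$ with $\scp{C_\alpha,C_\beta}<0$. Then $\alpha\neq\beta$, and by Lemma~\ref{lem:newton} we may assume $0\leq\alpha<\beta$. So $\omega<2\beta\leq2\omega$. The positive number $\|C_\beta\|^2$ contributes to the coefficient of $s^{2\beta}$, and this coefficient is nonpositive unless $2\beta=2^r$. Therefore $2\beta\in\Omega^-\cup\{2^r\}$. By iteration we obtain an increasing sequence in $\Omega$ from $1$ to $2^r$ that at most doubles in each step. It has at least $r+1$ terms, so $|\Omega|\geq r+2$.
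\end{proof}

\begin{Thm}\label{thm:few}
For all $t\geq2$ and $n\geq2t$, we have $h(n,t)\geq(t-1)(n+1-2t)$.
\end{Thm}
\begin{proof}
Put $r=n+1-2t$. In $\R^{2t+1}$, with basis $e_0,\dots,e_t,f_1,\dots,f_t$, consider the cones
\[
K_j=\{\lambda f_j-xe_{j-1}+ye_j:(\lambda,x,y)\in P_r\},\qquad j=1,\dots,t .
\]
On $P_r$ we have $x\leq(1-2^{-r})\lambda+2^{-r}y$, so the sum of all coordinates is positive on $K_j\setminus\{0\}$. The cone $K=K_1+\dots+K_t$ spans $\R^{2t+1}$.

Let $U$ be the three-dimensional space of vectors $\lambda(f_1+\dots+f_t)-xe_0+ye_t$. Such a vector lies in $K$ if and only if there are numbers $x=w_0,w_1,\dots,w_t=y$ with $(\lambda,w_{j-1},w_j)\in P_r$ for all $j$. So $K\cap U\cong P_{tr}$. If $(W,\varphi)$ is a lift of $K$, then $\varphi$ is surjective, and $\varphi^{-1}(U)$ is a lift of $K\cap U$ of dimension $\dim W-(2t-2)$. By Proposition~\ref{prop:power}, it follows that $\ldim(K)\geq t(r+2)$.

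Since $(2t+1)+(r+2)-3=n+1$, Lemma~\ref{lem:embed} applies. It gives $h(n,t)\geq t(r+2)-(2t+r)=(t-1)r$.
\end{proof}

The convex hull construction in \cite[Appendix~B]{NaS} is derived from a representation of the conic hull that adds two variables. Both of them can be necessary.

\begin{Exm}\label{exm:cone}
Let $S\subset\R^3$ be the spectrahedron defined by $\left(\begin{smallmatrix}1&x\\ x&z\end{smallmatrix}\right)\oplus\left(\begin{smallmatrix}y&1\\ 1&z\end{smallmatrix}\right)\succeq0$. Then
\[
\cone(S)=\{(x,y,z): y>0,\ z>0,\ x^4\leq yz^3\}\cup\{0\}.
\]
This set is not closed, and its closure is a copy of $P_2$. Suppose that it is the projection of a spectrahedron $\{A(x,y,z)+wN\succeq0\}\subset\R^4$. That spectrahedron has interior points, since otherwise it would lie in the graph of an affine function on $\R^3$ and its projection would be closed. After deleting a common kernel, we may therefore assume that the inequality is strictly feasible.

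If $N$ were zero or indefinite, the projection would again be closed. So $N$ is semidefinite. As in the proof of Lemma~\ref{lem:minimal}, the closure of the projection is then defined by the restriction of $A(x,y,z)$ to $\ker N$. A closed cone equals its recession cone, so we may drop the constant term. This gives $\ldim(P_2)\leq3$, contradicting Proposition~\ref{prop:power}.
\end{Exm}

\begin{Rem}
Fekete's lemma gives no rate of convergence, so the thresholds $n_0$ and $d_0$ in Theorems~\ref{thm:main} and~\ref{thm:size} are not effective. We do not know whether $h(n,t)\geq(t-1)(n-c)$ holds for an absolute constant $c$, nor whether $h(n,t)$ is bounded in $t$ for any $n$ with $2\leq n\leq9$.
\end{Rem}

\end{document}
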